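\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}
\def\Cox{\hfill \square}
\def\E{{\mathbb{E}}}
\def\P{{\mathbb{P}}}
\def\Q{{\mathbb{Q}}}
\def\F{{\mathcal{F}}}

\begin{document}

\begin{center}
{\large \bf Clique formation by reinforcement learning: a proof by restarting}\\[1ex]
Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\bf ABSTRACT:} \\
We give a short proof of the theorem of Pemantle and Skyrms that the
discounted reinforcement model Three's Company almost surely breaks into
cliques of sizes 3, 4 and 5, with positive limiting frequencies inside each
clique, and that every such partition can occur. The proof has one
estimate: given the past, the law of the future dominates a fixed multiple
of the law of a process that remembers only the last round. We use the
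response rule that those authors describe and argue from, in which an agent
multiplies her propensities for her two partners. Their displayed formula
has a third factor. For that variant we show that the theorem fails, and
the same proof finds the traps.

\section{Introduction}

The members of a finite population meet in threes. In every round each of
them invites two others, favoring those she has met often, and recent
meetings count for more than old ones. Pemantle and Skyrms~\cite{PS04a}
named this game Three's Company. Their main theorem says that, however
slowly memories fade, the population ends up divided into closed groups of
three, four or five, within which everyone keeps inviting everyone else.

The theorem makes three assertions: the groups form with probability one,
the frequencies inside a group converge to positive limits, and every
grouping is possible. Our aim is to obtain all three from one inequality.
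Informally, it says that at any moment the process has a fixed positive
chance of behaving forever as if it had forgotten all but the latest round.
There are only finitely many possible rounds. What remains is to see which
of them can lead to which, and this needs no estimates.

Sections~2 and~3 describe earlier work and the textbook facts we use.
Section~4 defines the model and states the theorem. The whole proof is in
the appendix, which can be read directly after Sections~3 and~4.1.

\section{Discounted reinforcement and fading memory}

The two-person ancestor of Three's Company is the game Making Friends of
Skyrms and Pemantle~\cite{SP00}. In its symmetric discounted version the
population splits into pairs and stars~\cite[Theorem~4]{SP00}. The argument
sketched there steers the process to a minimal graph, uses a convergent
infinite product to keep it there, and ends with a tail argument.

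The theorem on trios is~\cite[Theorem~4.1]{PS04a}, and the proof in that
paper is the only earlier one we know. It begins with a quantitative
induction along paths, which makes all the weights in a connected component
large. Two applications of the conditional Borel--Cantelli lemma show that
the components stabilize, and a splitting argument excludes those of size
six or more. For the frequencies, each component is coupled with a process
on a smaller population, and Harris recurrence is invoked. We keep two
ideas from that proof: an agent can introduce two of her acquaintances to
each other, and a large clique can split. The companion paper~\cite{PS04b}
studies how long trapping takes, which we do not consider.

Comparing two processes whose initial difference fades is an old method. It
belongs to the theory of chains with complete connections~\cite{DF37},
which Lamperti and Suppes~\cite{LS59} and Norman~\cite{Nor68} applied to
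learning. Elton~\cite{Elt87} combined absolute continuity between starting
points with Birkhoff's theorem, for iterated maps whose probabilities are
bounded away from zero. Gray and Kieffer~\cite{GK80} treat in general the
passage of ergodic theorems from a stationary measure to one that it
dominates. See also~\cite{JOP07} for absolute continuity, and~\cite{GGT25}
for chains with forbidden transitions.

Our restart inequality is a one-sided estimate of this kind. Choice
probabilities in Three's Company are not bounded away from zero. But if the
comparison process has smaller weights on every pair, then only the
normalizing sums need to be compared, and these are at least~1. Since the
comparison process may have zero weights, the same inequality gives
trapping as well as frequencies.

\section{Mathematical background}

Let $R$ be a finite set and let $\Omega$ be the space of sequences
$(U(1),U(2),\ldots)$ in $R$, with its product $\sigma$-field. Put
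$\F_t=\sigma(U(1),\ldots,U(t))$. Let $\theta$ be the left shift, so that
$\theta^{-t}B$ is the event $\{(U(t+1),U(t+2),\ldots)\in B\}$. A
\emph{cylinder} is an event prescribing a finite initial segment. By the
monotone class theorem, an inequality between two finite measures that
holds on cylinders holds on all events. We use three other standard
facts~\cite{Dur19,Wal82}.

\begin{description}
\item[L\'evy's theorem.] For any probability measure on $\Omega$ and any
bounded random variable $X$, $\E(X\mid\F_t)\to X$ almost surely.

\item[Krylov--Bogolyubov averaging.] For any probability measure $\mu$ on
$\Omega$, some subsequence of $n^{-1}\sum_{t=1}^n\mu\circ\theta^{-t}$
converges on every cylinder to a shift-invariant probability measure.

\item[Birkhoff's theorem.] Under a shift-invariant probability measure, the
frequency
\[
f_v:=\lim_{n\to\infty}n^{-1}\,\#\{t\le n: U(t)=v\}
\]
exists almost surely for every $v\in R$. Ergodicity is not required.
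\end{description}

\section{Three's Company: the model and its traps}

\subsection{Specification of the model}

Fix a population $\{1,\ldots,N\}$ with $N\ge3$ and a discount parameter
$x\in(0,1)$. A \emph{round} is a list $u=(u_1,\ldots,u_N)$, where $u_i$ is
a three-element set of agents containing $i$, the trio chosen by $i$. From
now on $R$ is the set of rounds. For $i\ne j$ let
\[
\Delta_u(i,j):=\#\{r: i,j\in u_r\},
\]
and let $G(u)$ be the graph on the population whose edges are the pairs
with $\Delta_u(i,j)>0$.

Each unordered pair has a weight $W(i,j,t)$, initially $W(i,j,0)=1$. We
number the rounds from~1 and write $U(i,t)$ for the trio chosen by $i$ in
the round $U(t)$. Given $\F_t$, the agents choose independently, and
\begin{align}
\P\big(U(i,t+1)=\{i,j,k\}\mid\F_t\big)
   &=\frac{W(i,j,t)\,W(i,k,t)}{Z(i,t)}, \label{eq:choice}\\
W(i,j,t+1)&=(1-x)\,W(i,j,t)+\Delta_{U(t+1)}(i,j). \label{eq:update}
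\end{align}
Here $Z(i,t)$ is the sum of the numerators over all pairs $\{j,k\}$ of
agents other than $i$. These rules define the law $\P$ on $\Omega$. We say
that $i$ \emph{chooses} $j\neq i$ in round $t$ if $j\in U(i,t)$.

\subsection{Analysis of the model}

Call a partition of the population \emph{admissible} if each block has 3, 4
or 5 members. The following is~\cite[Theorem~4.1]{PS04a}, which is stated
there for $N\ge6$.

\begin{thm}\label{th:main}
Let $N\ge3$ and $x\in(0,1)$, and let the process
follow~\eqref{eq:choice} and~\eqref{eq:update}. Almost surely there is an
admissible partition for which
\begin{enumerate}
\item[(i)] only finitely many choices cross from one block to another;
\item[(ii)] for any distinct $i$ and $j$ in the same block, the fraction of
the first $n$ rounds in which $i$ chooses $j$ converges to a positive limit.
\end{enumerate}
For each admissible partition, (i) and (ii) hold together with positive
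probability.
\end{thm}

\subsection{Further discussion}

Two points about~\cite{PS04a} call for comment. Neither is used in proving
Theorem~\ref{th:main}.

The first is the response rule. Rule~\eqref{eq:choice} is the one described
in words in~\cite[Section~4.1]{PS04a} and~\cite[Section~2]{PS04b}. It is
also the one used in the proof of~\cite[Lemma~7.2]{PS04a} and in the
computations of~\cite[Section~4]{PS04b}. The displayed definitions in both
papers, however, have the numerator
\begin{equation}\label{eq:three}
W(i,j,t)\,W(i,k,t)\,W(j,k,t).
\end{equation}
Under this rule an agent is unlikely to bring together two near strangers,
and the traps are different. Call a graph on the population a \emph{minimal
cover} if every vertex lies in a triangle, and deleting any edge destroys
this property.

\begin{prop}\label{pr:three}
Let $N\ge3$ and $x\in(0,1)$, and use the numerators~\eqref{eq:three}
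in~\eqref{eq:choice} and in $Z$. Almost surely there is a minimal cover $H$
such that $G(U(t))=H$ for all large $t$, and each agent chooses each
triangle of $H$ containing her with positive limiting frequency. Every
minimal cover arises with positive probability.
\end{prop}

This is proved at the end of the appendix. One minimal cover is the union
of the triangles $\{1,2,k\}$ for $3\le k\le N$. In that trap every other
agent chooses agent~1 infinitely often, so for $N\ge6$ no admissible
partition satisfies~(i). The theorem of~\cite{PS04a} must therefore be read
with rule~\eqref{eq:choice}.

The second point is why we do not deduce~(ii) from Harris recurrence. From
any start, the Markov chain of weights can reach only countably many
states. If it were Harris recurrent on the space of all positive weight
arrays, some single state would therefore be visited infinitely often from
every start. But by~\eqref{eq:update}, equality of the weights at two
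different times determines the initial weights from the rounds played. So
only countably many starts allow any state to be repeated. We work with the
sequence of rounds instead.

\section{Conclusion}

Discounting reduces the long run of Three's Company to a question about a
finite set, namely which rounds can lead to which. As for a finite Markov
chain, the traps are the closed classes of rounds that all lead to one
another. The sizes 3, 4 and 5 enter only there, as the sizes of groups that
can hold one trio but not two disjoint ones.

\section{Appendix: proof of Theorem~\protect\ref{th:main}}

For a round $u$, let $\P_u$ be the law of the process started from the
weights $\Delta_u$. Let $\Q$ denote any one of the laws $\P$ and $\P_u$,
$u\in R$. From any of these starts, and along any sequence of rounds,
\[
W(i,j,t)\le M:=N/x \qquad\mbox{and}\qquad Z(i,t)\ge1 .
\]
The first bound holds because $\Delta_u\le N$ and $(1-x)M+N=M$. The second
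holds because the weights are always at least $\Delta_v$ for some round
$v$, and then the trio $v_i$ contributes at least~1 to $Z(i,t)$.

\begin{lem}[restarting]\label{lem:restart}
There is a constant $c=c(N,x)>0$ such that, for every $t\ge1$ and every
event $B$,
\[
\Q(\theta^{-t}B\mid\F_t)\ \ge\ c\,\P_{U(t)}(B)
\qquad \Q\mbox{-almost surely.}
\]
\end{lem}

\noindent{\sc Proof:} Fix the first $t$ rounds, with $U(t)=u$. The future
is the process started from the current weights $w$, and
$\Delta_u\le w\le M$. Apply one and the same sequence of rounds to the
initial weights $w$ and $\Delta_u$, and call the resulting weights and
normalizing sums $W,Z$ and $W',Z'$ respectively. By~\eqref{eq:update},
after $s$ rounds
\[
0\le W-W'\le M(1-x)^s
\]
on every pair. Each numerator in~\eqref{eq:choice} is thus at least as
large for $W$ as for $W'$, and the excess is at most $2M^2(1-x)^s$. An
agent has fewer than $N^2/2$ choices and $Z'\ge1$, so
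\[
Z\ \le\ Z'+N^2M^2(1-x)^s\ \le\ \big(1+N^2M^2(1-x)^s\big)\,Z' .
\]
Multiplying over agents and rounds, the probability of any cylinder
starting from $w$ is at least
\[
c:=\prod_{s=0}^\infty\big(1+N^2M^2(1-x)^s\big)^{-N}>0
\]
times its probability under $\P_u$. The inequality extends from cylinders
to all events. $\Cox$

\medskip
Write $u\to v$ if each trio of $v$ lies within a connected component of
$G(u)$, and put $L=N^2$.

\begin{lem}[introductions]\label{lem:intro}
If $u\to v$ then $\P_u(U(L)=v)>0$.
\end{lem}

\noindent{\sc Proof:} The graph of pairs with positive weight starts as
$G(u)$ and never loses an edge. Any round in which every agent chooses two
of her neighbors has positive probability. If some component is not
complete, then some agent has two neighbors who are not adjacent. Let her
choose them while everyone else chooses as in $u$; this adds an edge. If
all components are complete, let the round be $u$. There are fewer than $L$
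pairs, so after $L-1$ such rounds all components are complete, and $v$ can
be played next. $\Cox$

\medskip
\noindent{\sc Proof of Theorem}~\ref{th:main}: Let $p>0$ be the least of
the finitely many probabilities in Lemma~\ref{lem:intro}. Apply
Lemma~\ref{lem:restart} at time $t\ge1$, and then again at time $t+L$. On
the event $\{U(t)\to v\}$ this gives, for every event $B$,
\begin{align}
\Q\big(U(t+L)=v\mid\F_t\big)&\ \ge\ cp, \label{eq:hit}\\
\Q\big(\theta^{-(t+L)}B\mid\F_t\big)&\ \ge\ c^2p\,\P_v(B). \label{eq:dom}
\end{align}

For an admissible partition $\pi$, let $R_\pi$ be the nonempty set of
rounds in which every trio lies within a block. These sets have three
properties.
\begin{enumerate}
\item[(a)] \emph{If $u\in R_\pi$, then $\P_u$-almost surely all rounds lie
in $R_\pi$.} The weights between blocks start at zero, and hence stay zero.
\item[(b)] \emph{If $u,v\in R_\pi$, then $u\to v$.} Each block is a union
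of components of $G(u)$. A component has at least three members and a block
at most five, so each block is a single component.
\item[(c)] \emph{For every round $u$ there are $\pi$ and $v\in R_\pi$ with
$u\to v$.} To obtain $\pi$, remove three agents at a time from each
component of $G(u)$ until 3, 4 or 5 remain.
\end{enumerate}
Let $A_\pi$ be the event that all but finitely many rounds lie in $R_\pi$,
and that $f_v$ exists and is positive for every $v\in R_\pi$. Then
$\theta^{-1}A_\pi=A_\pi$. On $A_\pi$ both (i) and (ii) hold, since the
limit in~(ii) is the nonempty sum of the $f_v$ with $v\in R_\pi$ and
$j\in v_i$.

We claim that $\P_u(A_\pi)=1$ for $u\in R_\pi$. By (a) and (b), the
bounds~\eqref{eq:hit} and~\eqref{eq:dom} hold almost surely under
$\Q=\P_u$, for all $t\ge1$ and $v\in R_\pi$. Taking expectations
in~\eqref{eq:dom} with $v=u$ gives $\P_u\circ\theta^{-t}\ge c^2p\,\P_u$ for
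all $t>L$. Krylov--Bogolyubov averaging then yields a shift-invariant
probability measure $\nu\ge c^2p\,\P_u$. By Birkhoff's theorem the
frequencies exist $\nu$-almost surely, and hence $\P_u$-almost surely. For
$v\in R_\pi$, the bound~\eqref{eq:hit} gives
$\P_u(U(s+L)=v\mid\F_t)\ge cp$ for all $s\ge t$. Averaging over $s$ and
using bounded convergence, we get $\E_u(f_v\mid\F_t)\ge cp$. By L\'evy's
theorem $f_v\ge cp$ almost surely. Together with~(a), this proves the claim.

Now let $A=\bigcup_\pi A_\pi$. By (c), the bound~\eqref{eq:dom} and the
claim,
\[
\P(A\mid\F_t)=\P\big(\theta^{-(t+L)}A\mid\F_t\big)\ge c^2p
\qquad\mbox{for all } t\ge1 .
\]
By L\'evy's theorem the left side converges to the indicator of $A$, so
$\P(A)=1$. Finally, fix $\pi$ and $u\in R_\pi$. All initial weights under
$\P$ are positive, so Lemma~\ref{lem:restart} at time~1 and the claim give
$\P(A_\pi)\ge c\,\P(U(1)=u)>0$. $\Cox$

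\bigskip
\noindent{\sc Proof of Proposition}~\ref{pr:three}: The bounds $W\le M$ and
$Z\ge1$ still hold. So does Lemma~\ref{lem:restart}: the excess in a
numerator is now at most $3M^3(1-x)^s$, and we replace $N^2M^2$ by
$2N^2M^3$. Redefine $u\to v$ to mean $G(v)\subseteq G(u)$. Then
Lemma~\ref{lem:intro} is immediate with $L=1$.

In place of the $R_\pi$ use the nonempty sets $R_H=\{u:G(u)\subseteq H\}$,
where $H$ is a minimal cover. Property~(a) holds because a trio containing
a pair of weight zero is never chosen. Every vertex of $G(u)$ lies in a
triangle. Hence $G(u)=H$ for $u\in R_H$, which gives~(b), and every $G(u)$
contains a minimal cover, which gives~(c). The rest of the proof above
applies unchanged. $\Cox$

\end{document}
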